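\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}

\title{Minimizing the True Estimation Error in Epidemic Spread Networks with a Limited Testing Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to spend a testing budget in order to estimate the infection and recovery rates of a networked SIR epidemic. An earlier formulation optimizes the Bayesian Cram\'er--Rao lower bound. We show that an exact optimizer of that bound can have an error that does not vanish as the budget grows, and we then optimize the mean squared error itself. Assume that the prior is supported on $N$ points in a set of unit diameter, and that tests are repeatable and independent given the parameters. For tests chosen in advance, we give a second-order cone program that lower bounds the error of every selection and estimator. We round it in expected polynomial time to a selection with error at most $(1+\varepsilon)\OPT+\eta$, using $O(\varepsilon^{-2}\ln(N/\eta))$ times the budget. A logarithmic factor is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For tests chosen in stages, where a missed test cannot be made up later, we obtain the same error guarantee against the optimal adaptive policy with $O(\varepsilon^{-7}\ln N\ln(2/\eta))$ times the budget, in time polynomial in the input size, $1/\varepsilon$, $1/\eta$ and the number of affordable tests. Neither factor depends on the network or on how well the tests separate the parameter values.
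\end{abstract}

\section{Introduction}
When a new disease spreads through a network of communities, its infection and recovery rates have to be learned from tests, and tests cost money. Ye, Par\'e and Sundaram \cite{YPS} posed the resulting question as an optimization problem: at which nodes and times should virus and antibody tests be given, so that the two rates are estimated as accurately as a budget allows? They call this the Parameter Estimation Measurement Selection (PEMS) problem.

The error of the best estimator in a nonlinear model is difficult to work with. For this reason \cite{YPS} replaces it by the Bayesian Cram\'er--Rao Lower Bound (BCRLB), and gives approximation guarantees for the reduction in that bound. Such a guarantee says nothing about the error that is actually attained. In this paper we treat the mean squared error (MSE) directly, at every budget and for every network. We consider two scenarios: 1) all tests are chosen in advance, as in \cite{YPS}; and 2) tests are chosen as the epidemic unfolds, in the light of earlier results.

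In both scenarios we ask for an error within a \emph{factor} close to one of the optimum. A useful testing campaign has a small MSE, typically of the order of the reciprocal of the budget. A fixed additive tolerance is then meaningless, and even rare gross errors must be controlled.

\subsection*{Related Work}
In linear Gaussian models the error is an explicit function of the information matrix, and strong approximation results are known \cite{ALSW,NST,Mus}. In nonlinear models it is customary to optimize an asymptotic approximation \cite{CV}, possibly modified to protect identifiability \cite{PP}, or to train a policy numerically for the expected loss \cite{RPR}. We know of no earlier approximation guarantee of our kind for the MSE in general nonlinear models.

The closest guarantees concern hypothesis testing and active learning with $N$ hypotheses. Those in \cite{CHKK,CHK} deteriorate as the tests become noisier. Gan, Jia and Li \cite{GJL} identify the true hypothesis with error probability $\eta$ at $O(s^{-1}\ln(N/\eta)\ln N)$ times the optimal adaptive cost, where $s$ is the smallest nonzero divergence between two hypotheses under a single test. This parameter tends to zero when a continuous model is discretized. Price and Zhou \cite{PZ}, extending \cite{Das}, obtain a logarithmic overhead for agnostic binary classification, up to constant factors in the error, and prove hardness by a reduction from set cover. The adaptive algorithms in these works see each result before choosing the next test, and their tests do not expire.

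Several of our tools are borrowed. Inequalities that bound a change of mean by a Hellinger distance are studied in \cite{DS}, and optimizing a Cram\'er--Rao bound over the bias function appears in \cite{BE}. Our nonadaptive estimator uses a selection rule in the style of Lepski \cite{Lep}. Our adaptive algorithm uses greedy batch selection by mutual information \cite{KAG}, the fictitious-answer argument of \cite{Das,PZ}, reweighting as in boosting \cite{FS}, online gradient ascent \cite{Zin}, and robust aggregation as in \cite{HS}.

\subsection*{Contributions}
Our results assume repeatable, conditionally independent tests and, except where stated, a prior on $N$ points in a set of unit diameter. The algorithms may exceed the budget by a stated factor.

First, we give an instance with a continuous prior in which optimizing the BCRLB is inconsistent (Proposition~\ref{prop:crb}). We replace the BCRLB by a convex program that is a lower bound on the MSE and is also \emph{attained}, up to a factor $1+\varepsilon$ and an additive $\eta$, once the budget is multiplied by $O(\varepsilon^{-2}\ln(N/\eta))$ (Theorem~\ref{thm:nonadaptive}). For fixed $\varepsilon$ and $\eta=1/(256N)$, this factor is optimal up to a constant for SIR networks, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:hard}).

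Next, we obtain the same error guarantee against all adaptive policies, for any schedule of testing stages, with a product of two logarithms in place of one (Theorem~\ref{thm:adaptive}). Here the running time is also polynomial in $1/\varepsilon$, $1/\eta$ and the number of affordable tests. We do not know whether the second logarithm is needed. Finally, both algorithms extend to continuous priors, with a running time that is also polynomial in a Lipschitz constant of the model (Proposition~\ref{prop:cont}).

\subsection*{Notation and Terminology}
We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. For pmfs $P$ and $Q$, $\TV(P,Q)$ is the total variation distance, $\KL(P\|Q)$ is the relative entropy, and $H(P,Q)\triangleq1-\sum_y\sqrt{P(y)Q(y)}$. Mutual information is measured in nats. The symbol $\E_\theta$ denotes expectation when the true parameter is $\theta$.

\section{Model of Epidemic Spread Network}
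We use the discrete-time SIR model of \cite{Hota,YPS} on $n$ nodes, with a known nonnegative weight matrix $A=(a_{ij})$, a known step $h>0$, and a known initial condition. The susceptible, infected and recovered fractions of node $i$ obey
\begin{equation}\label{eq:sir}
\begin{aligned}
s_i[k+1]&=s_i[k]-h\beta s_i[k]\textstyle\sum_ja_{ij}x_j[k],\\
x_i[k+1]&=(1-h\delta)x_i[k]+h\beta s_i[k]\textstyle\sum_ja_{ij}x_j[k],\\
r_i[k+1]&=r_i[k]+h\delta x_i[k],
\end{aligned}
\end{equation}
with $x_i[0]\in[0,1)$, $s_i[0]=1-x_i[0]$ and $r_i[0]=0$. The unknown parameter is $\theta=(\beta,\delta)$. It lies in a rectangle $\Omega$ on which $\beta,\delta>0$, $h\delta<1$, and $h\beta\sum_ja_{ij}<1$ for all $i$. The three fractions then stay in $[0,1]$ and sum to one. We choose the unit of time so that $\Omega$ has diameter at most one.

Let $\U$ be a finite set of available tests. Test $u$ has a cost $c_u\ge c_{\min}>0$ and an outcome with pmf $P_u(\cdot|\theta)$ on a finite set. The basic example is a \emph{single test} of one random individual at node $i$ and time $k\le T$. Its outcome is Bernoulli with mean $x_i[k]$ for a virus test and $r_i[k]$ for an antibody test. The binomial batches of \cite{YPS} and imperfect tests are also covered.

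\section{Preliminaries}
\begin{assumption}\label{ass:tests}
Each test may be repeated any number of times. Given $\theta$, every purchase of test $u$ yields a fresh independent draw from $P_u(\cdot|\theta)$.
\end{assumption}

\begin{assumption}\label{ass:prior}
The prior $p$ is supported on a set $\Theta\subseteq\Omega$ of $N\ge2$ points.
\end{assumption}

Assumption~\ref{ass:tests} is in force throughout. Assumption~\ref{ass:prior} is in force except in Proposition~\ref{prop:crb} and Section~\ref{sec:cont}. It corresponds to the numerical integration over polynomially many points used in \cite{YPS}. The input to our algorithms consists of $\Theta$, $p$, the costs, the budget $B>0$, and a table of the pmfs, which is computed by iterating \eqref{eq:sir}. Running times count arithmetic operations. Estimates are taken in $\Omega$, since projecting onto $\Omega$ can only reduce the error. In particular, every squared error is at most one.

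We will use the standard facts
\begin{equation}\label{eq:hell}
\textstyle\sum_y\big(\sqrt{P(y)}-\sqrt{Q(y)}\big)^2=2H(P,Q)\le\KL(P\|Q),
\end{equation}
and that $1-H$ is multiplicative over product distributions. We also need the following inequality, which is known up to the constant \cite{Jay,FHQR}. A short proof is in Section~\ref{app:chain}.

\begin{lemma}\label{lem:chain}
Let $P$ and $Q$ be two laws of a finite sequence of finitely valued random variables. Let $P_l$ and $Q_l$ be the conditional pmfs of the $l$th variable given its predecessors. Then
$\TV(P,Q)\le2\big(2\,\E_Q\sum_lH(P_l,Q_l)\big)^{1/2}$.
\end{lemma}

\section{Measurement Selection Problem in Nonadaptive Setting}
\subsection{Problem Formulation}
A \emph{selection} $\mu\in\mathbb{Z}_{\ge0}^{\U}$ buys $\mu_u$ copies of test $u$, at cost $c(\mu)=\sum_uc_u\mu_u$. The MSE of an estimator $\hat\theta$ based on the outcomes is $\sum_\theta p(\theta)\E_\theta\|\hat\theta-\theta\|^2$.

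\begin{problem}\label{pro:one}
Find a selection with $c(\mu)\le B$ and an estimator that together minimize the MSE. Denote the optimal value by $\OPT_1(B)$.
\end{problem}

For single tests with means $q_u(\theta)$, the objective in \cite{YPS} is instead the trace or the log-determinant of the BCRLB
\[
\Big(F_p+\sum_u\mu_uF_u\Big)^{-1},\qquad F_u=\int\frac{\nabla q_u\nabla q_u^{\top}}{q_u(1-q_u)}\,p(\theta)\,d\theta,
\]
where $F_p$ is the Fisher information of a prior density $p$. The next result shows that the two problems are different. Its proof is in Section~\ref{app:crb}.

\begin{proposition}\label{prop:crb}
There are a one-node instance with a continuous prior and a constant $e_0>0$ with the following property. For every $B$, every selection that minimizes the trace or the log-determinant of the BCRLB has MSE at least $e_0$ under every estimator, whereas $\OPT_1(B)=O(1/B)$.
\end{proposition}

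We also show that Problem~\ref{pro:one} cannot be approximated without enlarging the budget. The proof is in Section~\ref{app:hard}.

\begin{theorem}\label{thm:hard}
Fix $c<1$ and an integer $C\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm can, on every instance of \eqref{eq:sir} with single tests, spend at most $cB\ln N$ and achieve an MSE of at most $N^C\,\OPT_1(B)+1/(256N)$. This remains true if the algorithm may choose its tests adaptively.
\end{theorem}

\subsection{Solving the Nonadaptive Problem}
Write $H_u(\theta,\theta')=H(P_u(\cdot|\theta),P_u(\cdot|\theta'))$, and for $z\in\mathbb{R}_{\ge0}^{\U}$ define
\[
D_z(\theta,\theta')\triangleq\sum_uz_uH_u(\theta,\theta').
\]
The idea is to optimize over the selection and the first two moments of the estimator at the same time. We introduce a variable $m(\theta)\in\Omega$ for the mean of the estimator and a variable $w(\theta)\in[0,1]$ for its MSE at $\theta$, and consider
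\begin{subequations}\label{eq:socp}
\begin{align}
V(B)\triangleq\min_{z\ge0,\,m,\,w}\ &\sum_\theta p(\theta)w(\theta)\nonumber\\
\text{s.t. }\ &c(z)\le B,\qquad\|m(\theta)-\theta\|^2\le w(\theta)\quad\forall\theta,\label{eq:bias}\\
&\|m(\theta)-m(\theta')\|^2\le8D_z(\theta,\theta')\big(w(\theta)+w(\theta')+\|\theta-\theta'\|^2\big)\quad\forall\theta,\theta'.\label{eq:pair}
\end{align}
\end{subequations}
Each quadratic constraint bounds a squared norm by a product of two nonnegative affine functions. Hence \eqref{eq:socp} is a second-order cone program, jointly convex in $(z,m,w)$. Constraint \eqref{eq:pair} is a finite-difference Cram\'er--Rao inequality. Unlike the BCRLB, it is imposed on distant pairs as well as nearby ones, and it is not averaged over the prior.

\begin{lemma}\label{lem:lower}
For every selection with $c(\mu)\le B$ and every estimator $\hat\theta$, the choice $z=\mu$, $m(\theta)=\E_\theta\hat\theta$, $w(\theta)=\E_\theta\|\hat\theta-\theta\|^2$ is feasible for \eqref{eq:socp}. In particular, $V(B)\le\OPT_1(B)$.
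\end{lemma}
\begin{proof}
Jensen's inequality gives \eqref{eq:bias}. Let $P$ and $P'$ be the laws of the data under $\theta$ and $\theta'$. Then $H(P,P')=1-\prod_u(1-H_u)^{\mu_u}\le D_\mu(\theta,\theta')$. Moreover,
\[
m(\theta)-m(\theta')=\sum_y(\hat\theta(y)-\theta)\big(\sqrt{P(y)}+\sqrt{P'(y)}\big)\big(\sqrt{P(y)}-\sqrt{P'(y)}\big).
\]
The Cauchy--Schwarz inequality and \eqref{eq:hell} yield
\[
\|m(\theta)-m(\theta')\|^2\le2D_\mu(\theta,\theta')\cdot2\big(\E_\theta\|\hat\theta-\theta\|^2+\E_{\theta'}\|\hat\theta-\theta\|^2\big).
\]
Since $\E_{\theta'}\|\hat\theta-\theta\|^2\le2w(\theta')+2\|\theta-\theta'\|^2$, we obtain \eqref{eq:pair}.
\end{proof}

A feasible point of \eqref{eq:socp} need not come from any estimator. Algorithm~\ref{alg:one} nevertheless turns it into one. Given $\varepsilon,\eta\in(0,1]$, set
\[
\gamma=\varepsilon/10,\qquad\Lambda=4N/\eta,\qquad K=\lceil32\gamma^{-2}\ln\Lambda\rceil,
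\]
and call a pair $\theta,\theta'$ \emph{far} if $8D_z(\theta,\theta')>\gamma^2$.

\begin{algorithm}[ht]
\caption{Nonadaptive selection and estimation}\label{alg:one}
\begin{algorithmic}[1]
\State Solve \eqref{eq:socp} to obtain $(z,m,w)$.
\Repeat
\State Round each $Kz_u$ independently to an adjacent integer $\mu_u$ with $\E\mu_u=Kz_u$.
\Until{$c(\mu)\le2KB$ and $\prod_u(1-H_u(\theta,\theta'))^{\mu_u}\le\Lambda^{-2}$ for all far pairs}
\State Buy $\mu$, and let $\mathcal{L}(\cdot)$ be the likelihood of the outcomes.
\State Let $\mathcal{P}=\{\theta'\in\Theta:\mathcal{L}(\theta')\ge\Lambda^{-1}\max_\Theta\mathcal{L}\}$, and let $\tilde\theta$ minimize $w$ over $\mathcal{P}$.
\State \Return $\hat\theta=m(\tilde\theta)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:nonadaptive}
Algorithm~\ref{alg:one} runs in expected time polynomial in the input size and $\ln(1/(\varepsilon\eta))$. It spends at most $2KB=O(\varepsilon^{-2}\ln(N/\eta))B$, and its MSE is at most $(1+\varepsilon)V(B)+\eta$. Consequently,
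\[
V(B)\le\OPT_1(B)\qquad\text{and}\qquad\OPT_1(2KB)\le(1+\varepsilon)V(B)+\eta.
\]
\end{theorem}
\begin{proof}
We first consider the rounding. If $f$ is the fractional part of $Kz_u$, then
\[
\E(1-H_u)^{\mu_u}=(1-H_u)^{\lfloor Kz_u\rfloor}(1-fH_u)\le e^{-Kz_uH_u}.
\]
For a far pair, the product in line~4 therefore has expectation at most $e^{-KD_z}\le\Lambda^{-4}$. By Markov's inequality, some far pair violates line~4 with probability at most $N^2\Lambda^{-2}\le1/16$, and $c(\mu)>2KB$ with probability at most $1/2$. The loop thus ends after fewer than three trials in expectation.

Now fix the accepted $\mu$ and the true parameter $\theta$. For any $\theta'$, we have $\E_\theta[\mathcal{L}(\theta')/\mathcal{L}(\theta)]\le1$. If $\theta'$ is far from $\theta$, line~4 gives $\E_\theta\sqrt{\mathcal{L}(\theta')/\mathcal{L}(\theta)}\le\Lambda^{-2}$. By Markov's inequality again, outside an event of probability at most $N\Lambda^{-1}+N\Lambda^{-3/2}\le\eta/2$,
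\[
\mathcal{L}(\theta')\le\Lambda\mathcal{L}(\theta)\ \text{ for all }\theta',\qquad
\mathcal{L}(\theta')<\Lambda^{-1}\mathcal{L}(\theta)\ \text{ for all }\theta'\text{ far from }\theta.
\]
Suppose these inequalities hold. The first gives $\theta\in\mathcal{P}$, so $w(\tilde\theta)\le w(\theta)$. The second shows that $\tilde\theta$ is not far from $\theta$. Put $\Delta=\|m(\tilde\theta)-m(\theta)\|$. By \eqref{eq:bias}, $\|\theta-\tilde\theta\|\le2\sqrt{w(\theta)}+\Delta$. By \eqref{eq:pair},
\[
\Delta\le\gamma\big(2w(\theta)+\|\theta-\tilde\theta\|^2\big)^{1/2}\le\gamma\big((2+\sqrt2)\sqrt{w(\theta)}+\Delta\big).
\]
As $\gamma\le1/10$, this gives $\Delta\le4\gamma\sqrt{w(\theta)}$, and so $\|\hat\theta-\theta\|^2\le(1+4\gamma)^2w(\theta)\le(1+\varepsilon)w(\theta)$. On the exceptional event the squared error is at most one. Hence
\begin{equation}\label{eq:pointwise}
\E_\theta\|\hat\theta-\theta\|^2\le(1+\varepsilon)w(\theta)+\eta/2\qquad\forall\theta\in\Theta.
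\end{equation}
Averaging over $p$ proves the error bound when \eqref{eq:socp} is solved exactly.

An approximate solution suffices. All variables are bounded, so in polynomial time the ellipsoid method finds a point that satisfies the quadratic constraints to within $\eta'=\gamma^2\eta/8$ and has objective at most $V(B)+\eta'$. Add $\eta/8$ to every $w(\theta)$. Then \eqref{eq:bias} holds, and for pairs that are not far, \eqref{eq:pair} holds with $\gamma^2$ in place of $8D_z$. The argument above used nothing more. The error bound increases by at most $2(\eta'+\eta/8)\le\eta/2$.
\end{proof}

\begin{remark}
The bound \eqref{eq:pointwise} holds for each $\theta$. Changing the objective of \eqref{eq:socp} to $\max_\theta w(\theta)$ therefore gives the same guarantee for the minimax error. If there are integer limits $\bar\mu_u$ on the numbers of tests, as in \cite{YPS}, we add the constraints $z_u\le\bar\mu_u$, and the algorithm returns $\mu_u\le K\bar\mu_u$.
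\end{remark}

\section{Measurement Selection Problem in Adaptive Setting}
\subsection{Problem Formulation}
Testing now takes place in $R$ stages with given menus $\U_1,\dots,\U_R\subseteq\U$. In stage $t$, a \emph{policy} chooses a batch of tests from $\U_t$, using the results of the earlier stages and possibly random numbers. After the last stage it outputs an estimate. A policy has \emph{budget} $B$ if it spends at most $B$ on every sequence of outcomes. Its MSE includes the average over its random numbers.

If $\U_t$ consists of the tests at time $t$, we obtain daily batches, and a day that has passed cannot be revisited. Repeating a menu allows several rounds within one time step. The case $R=1$, $\U_1=\U$ is Problem~\ref{pro:one}.

\begin{problem}\label{pro:R}
Given the menus, find a policy with budget $B$ that minimizes the MSE. Denote the infimum by $\OPT_R(B)$.
\end{problem}

Adaptivity can reduce the required budget exponentially (Remark~\ref{rem:gap}), so Theorem~\ref{thm:nonadaptive} does not solve Problem~\ref{pro:R}.

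\subsection{Solving the Adaptive Problem}
We begin with a subroutine that has only an additive guarantee. Its inputs are a pmf $\nu$ on $\Theta$, a finite set $\mathcal{A}\subseteq\Omega$ of estimates, a loss $\ell:\Theta\times\mathcal{A}\to[0,1]$, and $\alpha\in(0,1)$. Set
\[
\tau=\alpha^2/(32B),\qquad B_0=128\alpha^{-3}B\ln N.
\]
In stage $t$, for a tentative batch $S$ (a multiset), let $g_u(S)$ be the mutual information between $\theta$ and a fresh outcome of test $u$, conditional on the still unknown outcomes of $S$. It is computed under the posterior obtained from $\nu$ and the results of the earlier stages.

\begin{algorithm}[ht]
\caption{Subroutine for a prior $\nu$ and a bounded loss $\ell$}\label{alg:weak}
\begin{algorithmic}[1]
\For{$t=1,\dots,R$}
\State $S\gets\emptyset$
\While{some $u\in\U_t$ has an estimate of $g_u(S)$ that is at least $\frac32\tau c_u$}
\State Add one such $u$ to $S$.
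\State If buying $S$ would bring the total spent above $B_0$, go to line~7.
\EndWhile
\State Buy $S$ and observe its outcomes.
\EndFor
\State \Return a point of $\mathcal{A}$ that minimizes the posterior expectation of $\ell$
\end{algorithmic}
\end{algorithm}

If the data have probability zero under $\nu$, the subroutine stops and returns a fixed point of $\mathcal{A}$. The following lemma is proved in Section~\ref{app:weak}.

\begin{lemma}\label{lem:weak}
Algorithm~\ref{alg:weak} has budget $B_0$ and can be implemented in time polynomial in the input size, $|\mathcal{A}|$, $B/c_{\min}$ and $1/\alpha$. For $\theta\sim\nu$, its expected loss exceeds that of any policy with budget $B$ and estimates in $\mathcal{A}$ by at most $\alpha$.
\end{lemma}

To get a multiplicative guarantee directly from Lemma~\ref{lem:weak}, we would have to take $\alpha$ below $\OPT_R(B)$, which costs a polynomial factor in the budget. Instead we keep $\alpha$ fixed and learn, by simulation, the scale $\phi(\theta)$ of the error at each parameter value. We weight the prior by this scale and clip the loss at it. The additive error at $\theta$ then becomes $\alpha\phi(\theta)$, which is a relative error. Repetition removes the rare gross errors that clipping ignores.

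Given $\varepsilon,\eta\in(0,1]$, set
\[
\xi=\varepsilon/30,\qquad\alpha=\xi^2,\qquad J_0=\lceil36/\eta^2\rceil,\qquad J=\lceil3\xi^{-1}\ln(4/\eta)\rceil.
\]
Let $\mathcal{A}\subseteq\Omega$ be a grid of $O(\eta^{-2})$ points that comes within $\eta/16$ of every point of $\Omega$.

\begin{algorithm}[ht]
\caption{Adaptive selection and estimation}\label{alg:adaptive}
\begin{algorithmic}[1]
\State $\phi_1(\theta)\gets1$ for all $\theta\in\Theta$
\For{$j=1,\dots,J_0$} \Comment{training; no tests are bought}
\State Let $\pi_j$ be Algorithm~\ref{alg:weak} with $\nu\propto p\,\phi_j$ and $\ell(\theta,a)=\min\{\|a-\theta\|^2/\phi_j(\theta),1\}$.
\For{$\theta\in\Theta$}
\State Simulate $\pi_j$ once under $\theta$, and let $e_j(\theta)$ be its squared error.
\State $\phi_{j+1}(\theta)\gets$ the projection onto $[0,1]$ of $\phi_j(\theta)+J_0^{-1/2}\big(\mathbf{1}\{e_j(\theta)>\phi_j(\theta)\}-\alpha\big)$
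\EndFor
\EndFor
\State Draw $J$ policies independently and uniformly from $\pi_1,\dots,\pi_{J_0}$.
\State Run them side by side, each with its own tests, to obtain estimates $Z_1,\dots,Z_J$.
\State Find a smallest ball centered at some $Z_i$ that contains at least $(1-2\xi)J$ of them.
\State \Return the average $\hat\theta$ of the estimates in this ball
\end{algorithmic}
\end{algorithm}

In line~3 we put $\ell(\theta,\cdot)=0$ if $\phi_j(\theta)=0$, and $\nu=p$ if $\phi_j$ vanishes identically.

\begin{theorem}\label{thm:adaptive}
Algorithm~\ref{alg:adaptive} is a policy for the given $R$ stages. It has budget
\[
JB_0=O\big(\varepsilon^{-7}\ln N\,\ln(2/\eta)\big)B
\]
and MSE at most $(1+\varepsilon)\OPT_R(B)+\eta$. Its running time is polynomial in the input size, $B/c_{\min}$, $1/\varepsilon$ and $1/\eta$.
\end{theorem}
\begin{proof}
The budget and the running time follow from Lemma~\ref{lem:weak}. We bound the error in two steps.

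\emph{Step 1: training.} Define
\[
f_{j,\theta}(\phi)=\min\{e_j(\theta),\phi\}-\alpha\phi,\qquad\phi\in[0,1].
\]
Take any policy with budget $B$ and round its estimate to $\mathcal{A}$. This raises each squared error by at most $\eta/8$. Compare $\pi_j$ with the rounded policy by Lemma~\ref{lem:weak}, and multiply the resulting inequality by $\sum_\theta p(\theta)\phi_j(\theta)$. Since clipping can only lower the competitor's error, taking the infimum over competitors gives
\begin{equation}\label{eq:oracle}
\E\sum_\theta p(\theta)f_{j,\theta}(\phi_j(\theta))\le\OPT_R(B)+\eta/8\qquad\forall j\in[J_0].
\end{equation}
The function $f_{j,\theta}$ is concave, and line~6 is a projected step along a supergradient of absolute value at most one. As in \cite{Zin}, for every $\phi\in[0,1]$,
\[
f_{j,\theta}(\phi)-f_{j,\theta}(\phi_j(\theta))\le\frac{\sqrt{J_0}}2\Big((\phi_j(\theta)-\phi)^2-(\phi_{j+1}(\theta)-\phi)^2\Big)+\frac1{2\sqrt{J_0}}.
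\]
Summing over $j$, we obtain
\begin{equation}\label{eq:regret}
\max_{\phi\in[0,1]}\frac1{J_0}\sum_jf_{j,\theta}(\phi)\le\frac1{J_0}\sum_jf_{j,\theta}(\phi_j(\theta))+\frac1{\sqrt{J_0}}.
\end{equation}

Given the training, let $F_\theta(x)$ be the probability that a uniformly chosen $\pi_j$ has squared error greater than $x$ under $\theta$. Define the trimmed error
\[
\mathcal{R}(\theta)=\max_{\phi\in[0,1]}\Big(\int_0^\phi F_\theta(x)\,dx-\alpha\phi\Big).
\]
The left side of \eqref{eq:regret} is this same expression with $F_\theta$ replaced by $\hat F_\theta(x)=J_0^{-1}\sum_j\mathbf{1}\{e_j(\theta)>x\}$. For each $x$, the difference $\hat F_\theta(x)-F_\theta(x)$ is an average of $J_0$ martingale differences of variance at most $1/4$. Hence $\E\int_0^1|\hat F_\theta-F_\theta|\le1/(2\sqrt{J_0})$. Together with \eqref{eq:oracle} and \eqref{eq:regret}, this yields
\begin{equation}\label{eq:trimmed}
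\E\sum_\theta p(\theta)\mathcal{R}(\theta)\le\OPT_R(B)+\frac\eta8+\frac3{2\sqrt{J_0}}\le\OPT_R(B)+\frac{3\eta}8.
\end{equation}

\emph{Step 2: aggregation.} Fix the training and $\theta$. The estimates $Z_i$ are then independent and identically distributed. Let $\phi\in[0,1]$ be the smallest number with $F_\theta(\phi)\le\xi$. Since $F_\theta>\xi$ on $[0,\phi)$,
\begin{equation}\label{eq:quantile}
(\xi-\alpha)\phi\le\mathcal{R}(\theta).
\end{equation}
Call $Z_i$ \emph{good} if $\|Z_i-\theta\|^2\le\phi$. By the Chernoff bound, at least $(1-2\xi)J$ estimates are good, except with probability $e^{-\xi J/3}\le\eta/4$.

Suppose this is so. A ball of radius $2\sqrt\phi$ around one good estimate contains all of them, so the ball in line~9 has radius at most $2\sqrt\phi$. Since $1-2\xi>1/2$, it also contains a good estimate. Every point in it is therefore within $5\sqrt\phi$ of $\theta$. By convexity,
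\[
\|\hat\theta-\theta\|^2\le\frac1{(1-2\xi)J}\sum_{i=1}^J\min\{\|Z_i-\theta\|^2,25\phi\}.
\]
By the definition of $\mathcal{R}$, each summand has expectation at most $\mathcal{R}(\theta)+25\alpha\phi$. This includes the case $25\phi>1$, as squared errors never exceed one. Using \eqref{eq:quantile} and $\alpha=\xi^2$, we get
\[
\E_\theta\|\hat\theta-\theta\|^2\le\frac{1+24\xi}{(1-\xi)(1-2\xi)}\,\mathcal{R}(\theta)+\frac\eta4\le(1+30\xi)\mathcal{R}(\theta)+\frac\eta4.
\]
We now average over $\theta$ and the training. Since $30\xi=\varepsilon\le1$, \eqref{eq:trimmed} completes the proof.
\end{proof}

\begin{remark}
The proofs of Theorems~\ref{thm:nonadaptive} and~\ref{thm:adaptive} use \eqref{eq:sir} only through the pmfs. They also do not require different hypotheses to have different rates. An initial condition or weight matrix that is drawn from a finite list can thus be included in the hypothesis, with $N$ counting all combinations.
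\end{remark}

\section{Measurement Selection Problem with Continuous Priors}\label{sec:cont}
\begin{proposition}\label{prop:cont}
Let $p$ be any prior on $\Omega$ for which the masses of grid cells are available. Suppose that $\TV(P_u(\cdot|\theta),P_u(\cdot|\theta'))\le L\|\theta-\theta'\|$ for all $u,\theta,\theta'$. Then the two algorithms achieve MSE at most $(1+\varepsilon)\OPT_1(B)+\eta$ and $(1+\varepsilon)\OPT_R(B)+\eta$, respectively. Their stated bounds on budget and time hold with $N$ polynomial in $L$, $B/c_{\min}$, $1/\varepsilon$ and $1/\eta$. For single tests up to time $T$ in \eqref{eq:sir}, one may take
\[
L=2hT(1+\|A\|_\infty)e^{2\kappa T},\qquad\text{where }\ \|A\|_\infty=\max_i\sum_ja_{ij},\quad\kappa=\max_\Omega h\beta\|A\|_\infty.
\]
\end{proposition}
\begin{proof}
Move each $\theta$ by at most $\sigma$ to a grid of $N=O(\sigma^{-2})$ points. By coupling the outcomes one test at a time, the MSE of a policy that buys at most $M$ tests changes by at most $\sigma(ML+2)$. Run either algorithm on the grid prior with $\eta/2$ in place of $\eta$. Both it and its competitors buy at most $M$ tests, where $M$ is $B/c_{\min}$ times the budget factor. This factor grows only logarithmically in $1/\sigma$. Some polynomially small $\sigma$ therefore satisfies $3\sigma(ML+2)\le\eta/2$, which proves the first claim.

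For the second, let $\Delta_k$ be the largest difference in any $s_i[k]$ or $x_i[k]$ between the trajectories for $\theta$ and $\theta'$. From \eqref{eq:sir}, we have $\Delta_0=0$ and $\Delta_{k+1}\le(1+2\kappa)\Delta_k+h(1+\|A\|_\infty)\|\theta-\theta'\|$. The bound follows by iteration and the identity $r_i=1-s_i-x_i$.
\end{proof}

The quantity $\kappa T$ is the horizon measured on the fastest time scale of infection. The running time is polynomial when $\kappa T$ is logarithmic in the input size. We make no such claim for continuous priors and arbitrary horizons.

\section{Conclusion}
We studied measurement selection under the MSE itself, for priors on $N$ points and repeatable tests. For nonadaptive selection, a convex program gives nearly optimal error with a logarithmic increase in the budget, and this increase is necessary for efficient algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For adaptive selection with expiring tests, the same error guarantee holds with a product of two logarithms. Whether one logarithm suffices in the adaptive setting remains open.

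\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
All expectations are under $Q$. Let $z_l=\sqrt{P_l/Q_l}$, evaluated at the $l$th variable, and let $H_l=H(P_l,Q_l)$. Given the past, $\E(1-z_l)=H_l$ and $\E(1-z_l)^2\le2H_l$. Set $W_0=1$ and $W_l=\min\{1,W_{l-1}z_l\}$. Writing $W=W_{l-1}$, we have
\[
(1-W_l)^2\le(1-Wz_l)^2=(1-W)^2+2W(1-W)(1-z_l)+W^2(1-z_l)^2.
\]
The conditional expectation of the last two terms is at most $2WH_l\le2H_l$. The final value $W_*$ therefore satisfies $\E(1-W_*)^2\le2\E\sum_lH_l$. Since $W_*\le\min\{1,\prod_lz_l\}$,
\[
\TV(P,Q)=\E\max\Big\{1-\prod_lz_l^2,\,0\Big\}\le2\E(1-W_*),
\]
and the Cauchy--Schwarz inequality finishes the proof.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:crb}}\label{app:crb}
Take $h=a_{11}=1$, $x[0]=1/2$ and $\Omega=[1/4,1/2]^2$. Let $\beta$ and $\delta$ have independent rescaled $\mathrm{Beta}(3,3)$ priors, so that $F_p$ is finite and positive definite. The available single tests have means $x[1]$, $r[1]$, $x[2]$ and $r[2]$, where
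\[
r[1]=\delta/2,\qquad x[1]=(1-\delta+\beta/2)/2,\qquad x[2]=x[1]\,(1-\delta+\beta/2-\beta^2/4).
\]
Let $u_0$ be the test of $x[2]$. If $F_{u_0}$ were singular, $x[2]$ would be a polynomial in one linear form. Its cubic part $-\beta^2(\beta/2-\delta)/8$ rules this out. Hence there is an integer $C$ with $CF_{u_0}\succ F_u$ for the other three tests. Give $u_0$ cost $1$ and the others cost $C$.

Replacing any other test by $C$ copies of $u_0$ strictly improves both BCRLB criteria. An optimizer therefore buys only $u_0$, and its MSE is at least $e_0=\E\,\mathrm{Var}(\delta\mid x[2])$. Since $\partial x[2]/\partial\beta>0$ on $\Omega$, the pair $(x[2],\delta)$ has a joint density, so $e_0>0$. On the other hand, $\theta$ is an affine function of $(x[1],r[1])$. Dividing the budget between these two tests gives MSE $O(1/B)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
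We first show that SIR networks can encode any set system.

\begin{lemma}\label{lem:gadget}
Let $\mathcal{S}$ be a family of subsets of $[d]$, where $d\ge2$, and let $\omega\in(0,1/2)$ be rational. In time polynomial in $d$, $|\mathcal{S}|$, $1/\omega$ and the bit length of $\omega$, one can construct an instance of \eqref{eq:sir} with nodes $j_S$ for $S\in\mathcal{S}$, a polynomially bounded time $T$, a number $\rho\in(0,\omega]$, and parameters $\theta_0,\dots,\theta_d$ such that:\\
$(a)$ $\|\theta_e-\theta_0\|\ge1/4$ and $\rho/(2d)\le\|\theta_e-\theta_f\|\le\rho$ for distinct $e,f\in[d]$.\\
$(b)$ $x_{j_S}[T]\ge1-\omega$ under $\theta_e$ if $e\in S$, and $x_{j_S}[T]\le\omega$ under each of the other parameters.
\end{lemma}
\begin{proof}
Set $h=1$, $W=\lceil256d\ln(2/\omega)\rceil$ and $\rho=\omega/(2W)$. Choose a polynomially large integer $T_0$ with $(T_0+W)2^We^{-\rho T_0/(16d^2)}\le\omega$, and put $T=T_0+W$. For $e\in[d]$, let
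\[
a_e=\frac12+\frac e{2d},\qquad\theta_e=\Big(\frac12+\rho a_e,\ \frac{\rho a_e^2}2\Big),\qquad\theta_0=\Big(\frac14,\ \frac\rho2\Big).
\]
This gives $(a)$. Define $g_e(\theta)=1-\delta+\beta a_e$ and $G_e=g_e(\theta_e)\in[5/4,2]$. Then $G_e-g_e(\theta_f)=\rho(a_e-a_f)^2/2$ for $f\in[d]$, and $G_e-g_e(\theta_0)\ge1/8$. Thus, for each of the parameters $\theta\ne\theta_e$,
\begin{equation}\label{eq:gap}
1\le g_e(\theta)\le G_e\big(1-\rho/(16d^2)\big).
\end{equation}

For each $e$, create a node $i_e$ whose only incoming edge is a self-loop of weight $a_e$, with $x_{i_e}[0]=\chi_e\triangleq G_e^{-T_0}/32$. Node $j_S$ is initially uninfected and has an edge of weight $1/d$ from $i_e$ for each $e\in S$. The conditions on the model hold on the rectangle $[1/4,1/2+\rho]\times[\rho/8,\rho/2]$. From \eqref{eq:sir},
\begin{equation}\label{eq:growth}
x_{i_e}[k+1]=x_{i_e}[k]\big(g_e(\theta)-\beta a_e(1-s_{i_e}[k])\big),\qquad x_{j_S}[k]\le\sum_{l<k}\max_{f\in S}x_{i_f}[l].
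\end{equation}
In particular, $x_{i_e}[k]\le\chi_eg_e(\theta)^k$.

Suppose $\theta\notin\{\theta_f:f\in S\}$. By \eqref{eq:gap}, $x_{i_f}[l]\le2^We^{-\rho T_0/(16d^2)}$ for all $f\in S$ and $l\le T$. Hence $x_{j_S}[T]\le\omega$.

Suppose instead that $\theta=\theta_e$ with $e\in S$. Then $1-s_{i_e}[k]\le\chi_e+\sum_{l<k}\chi_eG_e^l\le4\chi_eG_e^k$, so \eqref{eq:growth} gives
\[
x_{i_e}[T_0]\ge\chi_eG_e^{T_0}\prod_{k<T_0}(1-4\chi_eG_e^k)\ge\chi_eG_e^{T_0}(1-16\chi_eG_e^{T_0})=\frac1{64}.
\]
Since $\delta W\le1/2$, we have $x_{i_e}[k]\ge1/128$ for $T_0\le k<T$. It follows that $s_{j_S}[T]\le e^{-W/(256d)}\le\omega/2$. Moreover, $x_{i_f}[l]\le(4/5)^{T_0-l}/32$ for all $f$ and $l\le T_0$. By \eqref{eq:growth}, $\sum_{k\le T_0}x_{j_S}[k]\le1$. Therefore $r_{j_S}[T]=\delta\sum_{k<T}x_{j_S}[k]\le\rho W=\omega/2$, and $x_{j_S}[T]\ge1-\omega$.
\end{proof}

We now prove the theorem. For every $c'<1$, it is NP-hard to approximate set cover on a universe of size $d$ to within $c'\ln d$ \cite{DSt}. Given an instance $\mathcal{S}$ on $[d]$, put $N=d+1$ and apply Lemma~\ref{lem:gadget} with $\omega=1/(512N^{C+2})$. Use the uniform prior on $\theta_0,\dots,\theta_d$. Virus tests at the nodes $j_S$ at time $T$ cost $1$, and all other tests cost $N^2$. Let $B\le d$ be the minimum size of a cover; the reduction tries every value of $B$. The other tests are unaffordable even with budget $cB\ln N$.

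One strategy tests the sets of a minimum cover, outputs $\theta_1$ if some result is positive, and outputs $\theta_0$ otherwise. This shows that $\OPT_1(B)\le\rho^2+d\omega\le N\omega$. The supposed algorithm therefore has MSE at most $1/(128N)$.

Run that algorithm and answer every test negatively. Let $\mathcal{S}'$ be the family of sets it tests, and let $a$ be its estimate. Then $|\mathcal{S}'|\le cB\ln N$. Fix its random numbers, and suppose that $\mathcal{S}'$ misses an element $e$. Under both $\theta_0$ and $\theta_e$, all results are negative with probability at least $1-N^2\omega\ge1/2$. For these random numbers, the MSE is thus at least
\[
\frac1{2N}\big(\|a-\theta_0\|^2+\|a-\theta_e\|^2\big)\ge\frac1{64N}.
\]
Hence $\mathcal{S}'$ is a cover with probability at least $1/2$. This is a randomized $c\ln(d+1)$-approximation algorithm for set cover, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$.\hfill$\square$

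\begin{remark}\label{rem:gap}
Apply Lemma~\ref{lem:gadget} to the sets $[1],\dots,[d]$, with $d$ even and $\omega=d^{-4}$. Use the uniform prior on $\theta_1,\dots,\theta_d$, and allow only unit-cost virus tests at the nodes $j_S$ at time $T$. Binary search uses $\lceil\log_2d\rceil$ stages and tests, and has MSE $O(\rho^2d^{-4}\ln d)$. A selection of $d/4$ tests fails to split at least $d/4$ of the pairs $\{2e-1,2e\}$. By the two-point argument above, its MSE is at least $\rho^2/(64d^2)$.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:weak}}\label{app:weak}
\emph{Implementation.} To estimate $g_u(S)$, sample outcomes of $S$ from the current predictive distribution. For each sample, compute the resulting posterior and the mutual information of test $u$ under it, and then average. These values lie in $[0,\ln N]$ and have mean $g_u(S)$. At most $(B_0/c_{\min}+R)|\U|$ estimates are made. By Hoeffding's inequality, polynomially many samples make all of them accurate to $\tau c_{\min}/2$, except with probability $\alpha/4$.

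For the analysis, consider the \emph{ideal run}, which replaces each inaccurate estimate by the true value and ignores the limit $B_0$. Let $\zeta$ denote its random numbers, $S_t$ its batch in stage $t$, and $Y_t$ the outcomes of that batch. Each test it adds has $g_u(S)\ge\tau c_u$. At the end of stage $t$,
\begin{equation}\label{eq:stop}
g_u(S_t)\le2\tau c_u\qquad\forall u\in\U_t.
\end{equation}
By the chain rule, the gains of the tests added in one stage sum to the mutual information between $\theta$ and $Y_t$, given the observed past. This is at most $\ln N$, so every stage ends. Summing over the stages shows that $\tau$ times the expected cost is at most $I(\theta;Y_1,\dots,Y_R\mid\zeta)\le\ln N$. The ideal run therefore exceeds $B_0$ with probability at most $\ln N/(\tau B_0)=\alpha/4$. Hence the actual and ideal runs coincide with probability at least $1-\alpha/2$.

\emph{Comparison with a competitor.} Let $\pi^\star$ be a policy with budget $B$. Let $\bar P_{t,u}$ be the predictive pmf of test $u$ after stage $t$ of the ideal run. Run $\pi^\star$ on fictitious outcomes, answering each test $u$ that it orders in stage $t$ by an independent draw from $\bar P_{t,u}$. This yields a randomized estimator based on the data of the ideal run.

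Let $Q$ be the joint law of $\theta$, the random numbers, and the outcomes of both policies. Order the outcomes by stage, with ours first in each stage. Let $P$ be the corresponding law when $\pi^\star$ receives genuine outcomes. The conditional pmfs of $P$ and $Q$ differ only at the outcomes given to $\pi^\star$, where they are $P_u(\cdot|\theta)$ and $\bar P_{t,u}$.

Let $\mu^\star_t$ be the batch of $\pi^\star$ in stage $t$. Under $Q$, it is generated from $Y_1,\dots,Y_{t-1}$ and independent random numbers. Given $(\zeta,Y_1,\dots,Y_{t-1})$, it is thus independent of $(\theta,Y_t)$. Under the same conditioning, \eqref{eq:hell} and \eqref{eq:stop} give
\[
\E\,H\big(P_u(\cdot|\theta),\bar P_{t,u}\big)\le\tfrac12\E\,\KL\big(P_u(\cdot|\theta)\,\|\,\bar P_{t,u}\big)=\tfrac12g_u(S_t)\le\tau c_u.
\]
The expected sum of the Hellinger terms is therefore at most $\tau\,\E_Q\sum_tc(\mu^\star_t)\le\tau B$. We apply Lemma~\ref{lem:chain} conditionally on $\theta$ and the random numbers of both policies, and then use Jensen's inequality. This gives $\TV(P,Q)\le2\sqrt{2\tau B}=\alpha/2$.

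The estimator built from fictitious outcomes thus has expected loss at most that of $\pi^\star$ plus $\alpha/2$. Applying it to the actual run adds at most another $\alpha/2$. Line~7 of Algorithm~\ref{alg:weak} minimizes the posterior expected loss, so it does at least as well.\hfill$\square$

\end{document}
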